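# Extended duality without spurious local minima: a dichotomy for discrete programs with separable objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** Extended duality closes the duality gap of a discrete program by using many penalty multipliers in place of one. The penalty function is then minimized by local search, so the value of the approach depends on its local minima. We determine exactly for which types of constraints the multipliers can remove the spurious ones.

We consider programs with a separable objective, $n$ variables ranging over arbitrary subsets of a fixed finite domain, and constraints from a fixed finite set $\Gamma$ of relations. Each forbidden tuple of each constraint has its own multiplier. If $\Gamma$ cannot express the maximum-cut objective, then every program with a unique optimum has multipliers under which coordinate descent reaches that optimum from every starting point in $O(n)$ sweeps. This holds even when ordinary duality has a gap. The multipliers can be computed in polynomial time, although they may be exponentially large. If $\Gamma$ can express the maximum-cut objective, then there are programs on which every choice of multipliers leaves a duality gap or a barrier of size $\Omega(n)$, even for moves that change a small constant fraction of the variables.

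Neither statement needs a complexity assumption. If $\mathrm{P}\neq\mathrm{NP}$, the first case consists exactly of the sets $\Gamma$ whose programs are solvable in polynomial time. In contrast, the $\ell_1$-penalty with a single multiplier fails on some programs whenever $\Gamma$ contains a relation that is not a Cartesian product.

**Keywords** Discrete optimization · Extended duality · Exact penalty · Local minima · Constraint languages

## 1 Introduction

We consider *discrete nonlinear programs* of the form

$$
(P_d)\qquad \min_{y\in Y}\ f(y)=\sum_{v=1}^n f_v(y_v)\quad\text{subject to}\quad y_{S_i}\in R_i,\quad i=1,\dots,m. \tag{1}
$$

Here $Y=Y_1\times\dots\times Y_n$, and each *list* $Y_v$ is a nonempty subset of a fixed finite set $D$ of integers. The costs $f_v$ are arbitrary rational-valued functions. Each $S_i$ is a tuple of distinct variables, and each $R_i$ belongs to a fixed finite set $\Gamma$ of relations on $D$, called the *language*. Precedence constraints, packing and covering inequalities, congruences and polynomial equations all fit this form when each involves a bounded number of variables. We call an optimal solution a *constrained global minimum* (CGM) and denote its value by $f^*$.

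A constraint on $k$ variables is equivalent to one inequality for each forbidden tuple $\tau\notin R_i$:

$$
g_{i,\tau}(y)=\#\{j:(y_{S_i})_j=\tau_j\}-(k-1)\le 0 .
$$

The violation $g^+_{i,\tau}=\max(0,g_{i,\tau})$ is the indicator of $y_{S_i}=\tau$. For this formulation, the $\ell_1^m$-penalty function and the extended dual function of Chen and Chen [3] are

$$
L_m(y,\beta)=f(y)+\sum_{i,\tau}\beta_{i,\tau}\,g^+_{i,\tau}(y),\qquad q(\beta)=\min_{y\in Y}L_m(y,\beta),\qquad \beta\ge0. \tag{2}
$$

Chen and Chen show that $q(\beta)=f^*$ for all sufficiently large $\beta$. They also argue that separate multipliers make $L_m$ easier to search than a penalty with one multiplier, and they support this with simulated annealing experiments.

Existing theory does not say when this argument is correct. First, a zero duality gap is a statement about global minima, and a search can stop at a local one. Second, small multipliers leave infeasible minima while large ones isolate feasible points from each other, and it is not clear that any choice avoids both defects. Third, NP-hardness does not settle the matter. The multipliers may depend on the optimal solution, so good ones could exist even when they are hard to find.

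In this paper we answer the question for every finite language. The answer depends on whether $\Gamma$ *expresses cuts*, which means that some problem over $\Gamma$ simulates one edge of the maximum-cut problem (Definition 3.2).

1. If $\Gamma$ does not express cuts, every problem with a unique CGM has multipliers that make this CGM the only local minimum of $L_m$. Coordinate descent finds it from any point within $3|D|n$ sweeps (Theorem 3.1(a)). This case includes problems whose ordinary duality gap is $n$.
2. If $\Gamma$ expresses cuts, there are problems on which every $\beta$ leaves a gap or a barrier of linear size (Theorem 3.1(b)). The same holds for every Lagrangian or augmented Lagrangian that is a sum of one term per constraint, each nonpositive where its constraint holds. On these problems the Metropolis algorithm on $L_m$ needs exponential time from its worst starting point, for every $\beta$ and every fixed temperature (Theorem 4.1).
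3. With a single multiplier, linear barriers occur for every language containing a relation that is not a Cartesian product (Theorem 4.2).

Unless $\mathrm{P}=\mathrm{NP}$, the first case is exactly the class of polynomially solvable languages (Corollary 3.1). The results describe what multipliers can achieve. Our construction of good multipliers solves the problem along the way, so it is not a faster algorithm for (1).

## 2 Related previous work

This section reviews the two lines of research that the result connects, and identifies the ideas we borrow.

### 2.1 Exact penalties and constraint weighting

The theory of exact penalties and augmented Lagrangians gives conditions under which a constrained problem and an unconstrained one have the same optimal value [2, 16]. Vectors of penalty parameters are studied in [3] and by Dolgopolik [5]. Wah and Chen [20] show that constrained local minima become local minima of the penalty function when the multipliers are large. Our aim is the opposite one of removing all local minima except the CGM. Alessandroni et al. [1] choose a penalty weight so that an approximate solver, modeled as a Gibbs sampler, is likely to return feasible points.

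Separate constraint weights also drive the breakout method [14] and Feasibility Jump [13]. Tompkins and Hoos [18] studied experimentally whether the weights learned by such methods produce an easier landscape. We are not aware of an earlier classification of the constraint types for which such weights exist.

### 2.2 Classification of constraint languages

Problem (1) is known as the minimum cost homomorphism problem. Takhanov [17] proved that it is either polynomially solvable or NP-hard for each $\Gamma$. Kolmogorov and Živný [12] extended this to conservative valued languages. Kolmogorov, Thapper and Živný [11] characterized the languages solved by the basic linear programming relaxation, which corresponds to ordinary duality.

Other work concerns a fixed landscape. Gopalan et al. [7] classify the connectivity of Boolean solution sets, Kaznatcheev et al. [10] relate local search to the structure of a valued constraint problem, and Kaski [9] studies barriers for linear equations. In our question the landscape is chosen after the problem and its solution are known.

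We use several ideas from this literature. The graph on ordered pairs of values, and the gadget arguments of Sect. 3.2, follow [12, 17]. Passing from tournaments to total orders goes back to Cohen, Cooper and Jeavons [4], and our treatment resembles Gallai's theory of transitive orientations [6]. The description of lattice constraints by implications, and its connection with flows, is classical [15, 19].

The known algorithms for the tractable languages do not supply multipliers. They begin by deriving constraints between variables that share no constraint, and (2) has no terms for these. We show that two local ways of deleting values suffice, and that a penalty can carry out both. We prove the structural facts that this requires in full.

## 3 Theory of extended duality without spurious minima

We first state the dichotomy. Its positive part is proved in Sects. 3.2–3.5 and its negative part in Sect. 3.6.

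### 3.1 The dichotomy

**Definition 3.1** (Local minimum and coordinate descent) A point of $Y$ is a *local minimum* of a function $L$ if no change of one variable lowers $L$. A *sweep* visits each variable once and gives it a value that minimizes $L$ with the other variables fixed. *Coordinate descent* is any sequence of sweeps. The order within each sweep and the breaking of ties are arbitrary.

A *penalty* is a function $\sum_i\pi_i(y_{S_i})$ on $Y$ in which each $\pi_i$ is nonnegative and vanishes when constraint $i$ holds. The functions $L_m(\cdot,\beta)$ are exactly the sums of $f$ and a penalty.

**Definition 3.2** (Gadget) A *gadget* is a problem over $\Gamma$ with two distinguished variables, its *terminals*. Its *value* $F(s,t)$ is the minimum cost of a feasible point with terminal values $s,t$, or $\infty$ if there is none. The language *expresses cuts* if there is a gadget whose terminals have the same two-element list $\{a,b\}$ and whose value satisfies

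$$
F(a,b)=F(b,a)=0,\qquad F(a,a)=F(b,b)=1 .
$$

**Theorem 3.1** (Dichotomy) *Let $\Gamma$ be a finite language on a finite domain $D$.*

(a) *Suppose that $\Gamma$ does not express cuts. For every problem over $\Gamma$ with a unique CGM $y^*$, there is $\beta\ge0$ such that coordinate descent on $L_m(\cdot,\beta)$, from any starting point, reaches $y^*$ within $3|D|n$ sweeps and stays there. In particular, $y^*$ is the only local minimum and $q(\beta)=f^*$. Such a $\beta$ can be computed in polynomial time.*

(b) *Suppose that $\Gamma$ expresses cuts. Then there are $\epsilon>0$ and arbitrarily large problems over $\Gamma$, each with a unique CGM $y^*$, bounded integer costs, a bounded number of constraints per variable, and a feasible point $y^\circ$ with the following property. Let*

$$
L(y)=f(y)+\sum_i\pi_i(y_{S_i}),\qquad \pi_i\le0\ \text{ on }R_i, \tag{3}
$$

*where the real functions $\pi_i$ are otherwise arbitrary, and let $\gamma=f^*-\min_Y L$. Consider any path in $Y$ from $y^\circ$ to a feasible point of cost at most $f^*+\epsilon n$ that changes at most $\epsilon n$ variables per step. This path contains a point $y$ with*

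$$
L(y)\ge f(y^\circ)+\epsilon n-6\gamma . \tag{4}
$$

*In particular, for every $\beta\ge0$ the function $L_m(\cdot,\beta)$ has a local minimum other than $y^*$.*

The sign condition in (3) is the usual reason for weak duality, and $\gamma\ge 0$ is the duality gap of $L$. By (4), either this gap or the barrier above $y^\circ$ is at least $\epsilon n/7$.

### 3.2 Two consequences of not expressing cuts

A *pair* is an ordered pair $P=(a,b)$ of distinct values, and its *reverse* is $\bar P=(b,a)$. We encode the first entry of a pair by $0$ and the second by $1$. A *coupling* from $P$ to $P'$ is a gadget with terminal lists $P$ and $P'$ such that

$$
F(0,0)+F(1,1)<F(0,1)+F(1,0),
$$

where the left side is finite. It is *soft* if at least one of $F(0,1)$ and $F(1,0)$ is finite. Exchanging the terminals, or reversing both pairs, preserves these properties.

**Lemma 3.1** *If a sequence of couplings, at least one of them soft, leads from a pair to its reverse, then $\Gamma$ expresses cuts.*

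*Proof* By changing the terminal costs, make each coupling zero on the diagonal and positive, possibly infinite, off it. Joining two such gadgets in series gives the value $\min_u(F(s,u)+G(u,t))$. This is zero on the diagonal and equals $\min(F(s,t),G(s,t))$ for $s\ne t$.

The whole sequence therefore gives a soft coupling $F$ from $P$ to $\bar P$. Join $F$, a copy of $F$ with its terminals exchanged, and another copy of $F$. Both off-diagonal values of the result equal $\min(F(0,1),F(1,0))$, which is finite and positive. The result leads from $P$ to $\bar P$, so its off-diagonal entries are those where the terminals have equal values in $D$. Scaling the costs finishes the proof. □

An *allowed tuple* of a constraint is a tuple of its relation whose entries lie in the lists. A value $a\in Y_v$ is *unsupported* if some constraint on $v$ has no allowed tuple with $y_v=a$. For two variables $u,v$ of a constraint, the projection $Q\subseteq Y_u\times Y_v$ of its allowed tuples is an *arc* from $u$ to $v$. Its inverse $Q^{-1}$ is an arc from $v$ to $u$.

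**Lemma 3.2** *Suppose that $\Gamma$ does not express cuts and that no value is unsupported. Then a point of $Y$ that satisfies every arc is feasible.*

*Proof* Suppose that such a point $y$ violates a constraint. Let $J$ be a minimal set of variables of that constraint on which $y$ agrees with no allowed tuple. Then $|J|\ge3$. For each $j\in J$, some allowed tuple agrees with $y$ on $J\setminus\{j\}$ and has a value $y'_j\ne y_j$ at $j$.

Take one copy of the constraint. Give three variables $1,2,3\in J$ the lists $P_j=(y_j,y_j')$, and fix the rest of $J$ at $y$. On these three variables the patterns $100$, $010$ and $001$ are feasible, and $000$ is not. With terminals $1,2$ and the third bit as the cost, we get

$$
F(1,0)=F(0,1)=0,\qquad F(0,0)=1,\qquad F(1,1)\ge0 .
$$

This is a soft coupling from $P_1$ to $\bar P_2$. By symmetry there are couplings from $\bar P_2$ to $P_3$ and from $P_3$ to $\bar P_1$. By Lemma 3.1, $\Gamma$ expresses cuts, a contradiction. □

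### 3.3 Twisted cycles and ordered problems

**Definition 3.3** (Twisted cycle) A *twisted cycle* consists of variables $v_0,\dots,v_p$ with $p\ge2$, distinct except that $v_p=v_0$, arcs $Q_j$ from $v_{j-1}$ to $v_j$, and nonempty sets $A_j\subseteq Y_{v_j}$, such that $A_0\cap A_p=\emptyset$ and

$$
a\in A_{j-1}\iff b\in A_j\qquad\text{for all }(a,b)\in Q_j,\quad j=1,\dots,p .
$$

A feasible point satisfies either all or none of the conditions $y_{v_j}\in A_j$. Since $A_0\cap A_p=\emptyset$, it satisfies none.

**Definition 3.4** (Ordered problem) A problem is *ordered* if no value is unsupported and each list can be totally ordered so that every arc is closed under componentwise minimum and maximum.

**Proposition 3.1** *If $\Gamma$ does not express cuts, then every problem over $\Gamma$ with no unsupported value and no twisted cycle is ordered.*

We assume these hypotheses for the rest of this subsection.

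A pair $(a,b)$ at $u$ is *linked* to a pair $(c,d)$ at $v$ if some arc from $u$ to $v$ contains $(a,c)$ and $(b,d)$ but not both $(a,d)$ and $(b,c)$. Each link gives a coupling. The connected components of the link relation are called *classes*. Reversing all pairs of a class gives its *opposite* class.

A *walk* is a sequence of consecutive arcs, possibly empty. We use the same symbol $W$ for a walk and for the composition of its arcs. Thus $W(a)$ is the set of values reachable from $a$, and it is nonempty because all values are supported. We write $W^{-1}$ for the reversed walk and $WV$ for $W$ followed by $V$. The walk $W$ *splits* $(a,b)$ if $W(a)\cap W(b)=\emptyset$.

A *restricted walk* limits the values at the intermediate positions of a walk to arbitrary subsets. Every nonempty restricted walk can be realized as a gadget, using a fresh copy of a constraint for each step. A pair $(a,b)$ at $v$ is *rigid* if, for every restricted walk from $v$, the images of $a$ and $b$ are equal or disjoint.

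**Lemma 3.3**

(i) *If a rigid pair is linked to another pair by an arc, then the arc splits it and the other pair is rigid. Hence rigidity is a property of classes.*

(ii) *A class that equals its opposite is rigid.*

(iii) *Let $W$ split a rigid pair $(a,b)$, and let $(c,d)\in W(a)\times W(b)$. Then $(c,d)$ is in the class of $(a,b)$ and is split by $W^{-1}$. Moreover, a walk $V$ splits $(c,d)$ if and only if $WV$ splits $(a,b)$.*

*Proof* (i) Let $Q$ link the rigid pair $(a,b)$ to $(c,d)$. Then $Q(a)\ne Q(b)$, so these sets are disjoint. Follow $Q$, restrict to $\{c,d\}$, and continue along any restricted walk $V$. The images of $a$ and $b$ are $V(c)$ and $V(d)$, so these are equal or disjoint.

(ii) Suppose that a pair $(a,b)$ of the class is not rigid. After exchanging $a$ and $b$ if necessary, some restricted walk $W$ has values $c\in W(a)\cap W(b)$ and $d\in W(b)\setminus W(a)$. This gives a soft coupling from $(a,b)$ to $(c,d)$. Follow it there and back, and then follow links from $(a,b)$ to $(b,a)$. By Lemma 3.1, $\Gamma$ expresses cuts, a contradiction.

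(iii) Choose sequences of values along $W$ from $a$ to $c$ and from $b$ to $d$. If they met, or if some arc allowed a step from one to the other, then $W(a)$ and $W(b)$ would intersect. So each step is a link, and $(c,d)$ is a rigid pair of the same class. Since $a\in W^{-1}(c)\setminus W^{-1}(d)$, the walk $W^{-1}$ splits it.

It remains to show that $V$ splits all pairs of $W(a)\times W(b)$ or none. Suppose that it splits $(c,d)$ but not $(c',d)$, so that $V(c')=V(d)$. Follow $W$, restrict to $\{c,c',d\}$, and follow $V$. The images of $a$ and $b$ are $V(c)\cup V(d)$ and $V(d)$. They intersect and differ, contrary to rigidity. The same argument applies to a change of $d$. □

A *block* of a rigid class at $v$ is a nonempty product $A\times B$ of its pairs at $v$ with two properties. Every walk from $v$ splits all or none of these pairs, and every walk $W$ that splits them satisfies

$$
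W^{-1}(W(A))=A,\qquad W^{-1}(W(B))=B . \tag{5}
$$

The inclusions $\supseteq$ in (5) always hold. It follows that a nonempty intersection of two blocks is a block.

**Lemma 3.4** *At each variable where a rigid class occurs, its pairs form one block, and this block is minimal under inclusion.*

*Proof* We proceed in three steps.

*Step 1: a block exists.* Fix $(a,b)$ in the class. Among the walks that split it, which include the empty walk, choose $W$ maximizing $|W(a)|+|W(b)|$. By Lemma 3.3(iii), all pairs of $W(a)\times W(b)$ belong to the class and are split by the same walks. If $V$ splits them, then $WVV^{-1}$ splits $(a,b)$ by the same lemma. Its images contain $W(a)$ and $W(b)$, so maximality gives (5).

*Step 2: splitting walks carry minimal blocks to minimal blocks.* Let $W$ split the block $A\times B$, and put $A'=W(A)$ and $B'=W(B)$. By Lemma 3.3(iii), $A'\times B'$ lies in the class, and a walk $V$ splits any one of its pairs exactly when $WV$ splits $A\times B$. In that case (5) for $WV$ gives

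$$
W^{-1}\big(V^{-1}(V(A'))\big)=A .
$$

Every value has a preimage under $W$, so $V^{-1}(V(A'))\subseteq A'$. The same holds for $B'$. Hence $A'\times B'$ is a block. By (5), $W$ and $W^{-1}$ induce mutually inverse, inclusion-preserving maps between the blocks inside $A\times B$ and those inside $A'\times B'$. Minimality is therefore preserved.

*Step 3: there is one block per variable.* Start with a minimal block and carry it repeatedly along arcs that split it. This gives a connected graph whose nodes are minimal blocks at various variables. By Lemma 3.3(i), their union is closed under links, so it is the whole class.

Suppose that two distinct nodes lie at the same variable. Choose two such nodes at minimum distance, and let $A_0\times B_0,\dots,A_p\times B_p$ be a shortest path between them. Its variables are distinct except at the two ends, and $p\geq2$. Distinct minimal blocks are disjoint, so $A_0\cap A_p=\emptyset$ or $B_0\cap B_p=\emptyset$. By (5), the sets $A_j$ or the sets $B_j$ then form a twisted cycle, a contradiction. □

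The two sides of a block are disjoint, since a pair has distinct entries. By Lemmas 3.3(ii) and 3.4, no class equals its opposite. We can therefore choose one class from each two opposite classes, and write $a\to b$ when $(a,b)$ belongs to a chosen class. This defines a tournament on each list. By the definition of a link, every arc $Q$ satisfies

$$
(a,c),(b,d)\in Q,\quad a\to b,\quad d\to c\quad\Longrightarrow\quad(a,d),(b,c)\in Q . \tag{6}
$$

**Lemma 3.5** *For any such choice, let $a\to b\to c\to a$ be a cyclic triple in a list. Then its three pairs are rigid and are split by the same walks. If $W$ splits them, every triple in $W(a)\times W(b)\times W(c)$ is cyclic and has the same three classes.*

*Proof* Consider first a single arc $Q$. We claim that $Q(a),Q(b),Q(c)$ are all equal or pairwise disjoint.

Let $x\in Q(a)\cap Q(b)$ and $z\in Q(c)$ with $z\ne x$. If $z\to x$, then (6) for $b\to c$ gives $x\in Q(c)$ and $z\in Q(b)$. If $x\to z$, then (6) for $c\to a$ gives $x\in Q(c)$ and $z\in Q(a)$. By cyclic symmetry, a value in two of the three sets is in all three. The same calculation shows that, if such a value exists, every value of one set lies in a second set and hence in all three. This proves the claim. In the disjoint case, the pairs of each triple in $Q(a)\times Q(b)\times Q(c)$ are linked to the original pairs.

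Now follow a walk, and suppose that the three images are still disjoint and all triples in their product are cyclic. Apply the claim to these triples and the next arc. Two triples that share two entries fall under the same alternative, so all the triples do. Hence either the same situation holds after this arc, or all values in the three current images have one and the same image under it.

This proves the statements about walks. In a restricted walk, the images are disjoint until the second alternative occurs. From then on, those that are nonempty are equal. So the pairs are rigid. □

*Proof of Proposition 3.1* Choose arbitrarily between opposite classes that are not rigid. For a rigid class, let $A\times B$ be its block at the lowest-numbered variable where it occurs. Choose this class if $\min A<\min B$ as integers, and choose its opposite otherwise.

Suppose that a cyclic triple results. Its three classes are rigid. If one of them occurs at a variable $w$, a sequence of links leads to $w$, and by Lemma 3.3 the corresponding walk splits that pair of the triple. By Lemma 3.5, there is then a cyclic triple with the same classes at $w$. Thus the three classes occur at the same variables, and we may take the triple $(a,b,c)$ at the first of these.

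Let the three blocks there be

$$
A\times B\ni(a,b),\qquad B'\times C\ni(b,c),\qquad C'\times A'\ni(c,a).
$$

They are split by the same walks. Therefore $(A\cap A')\times B$ and $C'\times(A\cap A')$ are blocks, and minimality gives $A=A'$. Likewise $B=B'$ and $C=C'$. Our rule now yields $\min A<\min B<\min C<\min A$, which is impossible.

Each tournament is thus a total order, and (6) says that every arc is closed under minimum and maximum. □

### 3.4 Multipliers for ordered problems

For ordered problems, the local minima are removed by making the total penalty as small as possible. This gives a precise form to the penalty-reduction principle of [3]. Put $\sigma=\sum_v(|Y_v|-1)$.

**Proposition 3.2** *Suppose that $\Gamma$ does not express cuts. Every ordered problem over $\Gamma$ with a unique CGM $y^*$ has multipliers under which coordinate descent reaches $y^*$ within $\sigma$ sweeps and stays there.*

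*Proof* All comparisons refer to the orders of Definition 3.4. The proof has three parts.

*Part (a): description by implications.* For each variable $v$ and each nonminimal $a\in Y_v$, introduce the bit $z_{v,a}=[y_v\ge a]$, where brackets denote an indicator. There are $\sigma$ bits, and $f$ is affine in them. We use two kinds of inequalities $z_i\le z_j$. An *internal* one states that a bit is at most the next lower bit of the same variable. An *external* one involves two different variables of a constraint and holds on all allowed tuples of that constraint.

These inequalities describe the feasible set. By Lemma 3.2, it suffices to exclude each $(a,b)$ that is missing from an arc $Q$ between $u$ and $v$. Suppose that $Q$ contained both $(a_1,b_1)$ with $a_1\ge a$, $b_1\le b$, and $(a_2,b_2)$ with $a_2\le a$, $b_2\ge b$. Since all values are supported, it also contains some $(a,b_3)$ and $(a_3,b)$. It would then contain

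$$
\big((a,b_3)\vee(a_2,b_2)\big)\wedge\big((a_3,b)\vee(a_1,b_1)\big)=(a,b).
$$

So, up to exchanging $u$ and $v$, the implication $y_u\ge a\Rightarrow y_v>b$ holds on $Q$. Because all values are supported, $a$ is not minimal and $b$ is not maximal. This implication is therefore an external inequality, and it excludes $(a,b)$.

*Part (b): choice of multipliers.* These inequalities and $0\le z\le1$ define an integral polytope, since their matrix is totally unimodular. Let $z^*$ encode $y^*$. By uniqueness, $z^*$ still minimizes the affine function $f-\eta\sum_i|z_i-z_i^*|$ on this polytope when $\eta>0$ is small. Linear programming duality gives $r_i>0$ and $\lambda_{ij}\ge0$ such that

$$
f-f^*=\sum_i r_i|z_i-z_i^*|+\sum_{(i,j)}\lambda_{ij}(z_j-z_i)\qquad\text{on }[0,1]^\sigma . \tag{7}
$$

Keep $r$ fixed. Among all $\lambda\ge0$ satisfying (7), choose one with the least sum over the external inequalities. Evaluating (7) at $z^*$ shows that $\lambda_{ij}>0$ implies $z^*_i=z_j^*$.

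Let $L$ be $f$ plus the penalty $\sum\lambda_{ij}(z_i-z_j)^+$, summed over the external inequalities. The internal inequalities hold throughout $Y$, so

$$
L-f^*=\sum_i r_i|z_i-z_i^*|+\sum_{(i,j)}\lambda_{ij}(z_j-z_i)^+\qquad\text{on }Y . \tag{8}
$$

Form a directed graph $G$ on the bits. It has an edge from $i$ to $j$ whenever $\lambda_{ij}>0$, and a backward edge from $j$ to $i$ for every internal inequality $z_i\le z_j$.

No directed cycle of $G$ contains an external edge. Otherwise we could decrease $\lambda$ slightly on the forward edges of the cycle and increase it equally on the backward edges. The change in (7) would telescope to zero, and the external sum would fall. Hence each strong component of $G$ consists of bits of one variable.

*Part (c): convergence.* No edge of $G$ leaves the set of bits with $z_i^*=0$. List the strong components in this set as $C_1,C_2,\dots$, so that no edge leaves $C_1\cup\dots\cup C_s$ for any $s$.

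Suppose that the bits of $C_1,\dots,C_{s-1}$ are zero from some time on. Let $C_s$ belong to the variable $v$, and let $z_{v,a}$ be its lowest bit. We claim that every later update of $v$ gives $y_v<a$.

Suppose that an update gives $y_v\ge a$, and lower $y_v$ to the predecessor of $a$. This changes a nonempty set $Z$ of bits from one to zero. They are reachable from $z_{v,a}$ by backward edges, so they lie in $C_1\cup\dots\cup C_s$. The first sum in (8) therefore falls strictly.

A term of the second sum can rise only if $\lambda_{ij}>0$, $i\in Z$, $j\notin Z$ and $z_j=1$. Such a $j$ lies in $C_1\cup\dots\cup C_s$, and hence in $C_s$ because $z_j=1$. But every bit of $C_s$ that equals one belongs to $Z$. So no term rises, and the update did not minimize $L$. This contradiction proves the claim.

By induction, all bits with $z_i^*=0$ are permanently correct after $\sigma$ sweeps. Reversing all the orders complements the bits, reverses $G$ and preserves the form of (8). The same conclusion therefore holds for the bits with $z_i^*=1$. □

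### 3.5 Multipliers for all languages that do not express cuts

It remains to show that a penalty can delete the values that prevent a problem from being ordered.

**Lemma 3.6** *Suppose that a feasible problem has an unsupported value or a twisted cycle. Then $e\ge1$ values can be deleted from its lists so that the smaller product $Y'$ contains every feasible point, and there is an integer-valued penalty $\pi$ such that:*

1. *$\pi(y)=0$ if and only if $y\in Y'$;*
2. *coordinate descent on $\pi$ enters $Y'$ within $3e$ sweeps.*

*Proof* If $a\in Y_v$ is unsupported, delete it and take $\pi=[y_v=a]$. This is a penalty for the constraint that does not support $a$, and one sweep makes it zero.

For a twisted cycle, delete all the sets $A_j$, so that $e\ge p+1$. Put $z_j=[y_{v_j}\in A_j]$ for $0\le j\le p$, and define

$$
\pi=\sum_{j=0}^{p-1}\Big((j+1)(z_j-z_{j+1})^+ +(p+1-j)(z_{j+1}-z_j)^+\Big). \tag{9}
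$$

Each summand vanishes on the corresponding arc, so $\pi$ is a penalty.

The bits $z_0$ and $z_p$ are never both one. Consider a maximal run of ones in $z_0,\dots,z_p$. It contributes its length to (9) if it starts at $0$, its length plus $1$ if it ends at $p$, and its length plus $p+2$ otherwise. Hence

$$
\pi=s+(p+2)\iota,\qquad s=z_p+\sum_{j=0}^p z_j , \tag{10}
$$

where $\iota$ counts the runs that touch neither end. This proves the first property.

If $z\ne0$, any run has an end next to a zero. Give the variable at that end its value in some feasible point. This shortens or removes the run and lowers $\pi$. The choice of this move depends only on $z$.

A change of one variable that alters $z$ changes $s$ by $1$ or $2$ in absolute value. Since $p+2>2$, it also changes $\pi$. So $z$ remains fixed during a sweep until $\pi$ falls, and $\pi$ does fall in every sweep that starts with $z\ne0$.

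By (10), a step that lowers $\pi$ either lowers $\iota$, or keeps $\iota$ and lowers $s$. In both cases it lowers the integer $s+3\iota$. As $s+3\iota\le p+1+3p/2\le3e$, the second property follows. □

*Proof of Theorem 3.1(a)* We show by induction on $\sigma$ that $3\sigma$ sweeps suffice. If there is no unsupported value and no twisted cycle, Propositions 3.1 and 3.2 apply.

Otherwise take $Y'$, $e$ and $\pi$ from Lemma 3.6. The problem on $Y'$ has the same unique CGM, so the induction hypothesis gives multipliers $\beta'$ for it. Give multiplier zero to tuples containing a deleted value, and set

$$
L=M\pi+L_m(\cdot,\beta'),\qquad M>\max_Y L_m(\cdot,\beta')-\min_Y L_m(\cdot,\beta').
$$

This is again of the form (2). Since $\pi$ is integer-valued, any value that minimizes $L$ along a coordinate also minimizes $\pi$. Coordinate descent on $L$ thus enters $Y'$ within $3e$ sweeps and never leaves. From then on it is coordinate descent on $L_m(\cdot,\beta')$ over $Y'$, which needs at most $3(\sigma-e)$ further sweeps.

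A local minimum is a fixed point of the descent that keeps the current value in ties. It must therefore be $y^*$. In particular $y^*$ is the global minimum of $L$, and $q(\beta)=f^*$.

Finally, consider the running time, with $D$ and $\Gamma$ fixed. Between two given variables, walks and restricted walks define at most $2^{|D|^2}$ relations. These can be listed by graph search, and they determine the rigid classes and their blocks. The proofs of Lemma 3.4 and Proposition 3.1 then produce a twisted cycle or the required orders in polynomial time. Proposition 3.2 needs only linear programming; with costs scaled to integers, one can take $\eta=1/(\sigma+1)$. There are at most $|D|n$ deletion steps. In each, $M$ can be one plus the sum of the cost ranges and of all multipliers constructed so far. This quantity grows by a polynomial factor per step, so all numbers have polynomial bit length. □

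### 3.6 Barriers for languages that express cuts

The negative part must hold for multipliers chosen with full knowledge of the solution. We arrange that every terminal pattern of every gadget occurs in one of six nearly optimal points. A small duality gap then forces $L$ to nearly reproduce the values of all gadgets at once, including the barriers that they create.

*Proof of Theorem 3.1(b)* There are $h>0$ and arbitrarily large cubic graphs in which every set $U$ of at most half the vertices has at least $h|U|$ outgoing edges [8]. Take such a graph with $N$ vertices.

*Part (a): the problem.* Take a gadget as in Definition 3.2 and call its two terminal values $0$ and $1$. Perturb its inner costs slightly so that each of the four terminal patterns has a unique best completion. The inequality $F(0,0)+F(1,1)>F(0,1)+F(1,0)$ survives. After adjusting the terminal costs and scaling, the costs are integers and

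$$
F(s,t)=K\,[s=t],\qquad K\ge24/h .
$$

Give each vertex $u$ four variables $x^u\in\{0,1\}^4$. For each edge $uv$, form the five *windows*

$$
(x^v_1,\dots,x^v_j,\ x^u_{j+1},\dots,x^u_4),\qquad j=0,\dots,4 .
$$

In each window, join each of the six pairs of variables by a fresh copy of the gadget. Add the cost $x_1^u+x_2^u$ at every vertex. For use in Sect. 4.1, also add $N$ unconstrained binary variables, each costing $1$ when it equals $1$. The costs and the number of constraints per variable are bounded, and $n=\Theta(N)$.

Let $\Phi(x)=\sum_g F(x_g)$, where $x_g$ is the terminal pattern of the gadget copy $g$. Call four bits *balanced* if exactly two of them are ones. A balanced window costs $2K$, and any other window costs at least $3K$. The five windows of $uv$ are all balanced exactly when $x^u=x^v$ and this pattern is balanced. Thus $\Phi$ attains its minimum $\Phi_0$ at six configurations, in which all vertices carry the same balanced pattern. Moreover,

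$$
\Phi(x)\ge\Phi_0+K\cdot\#\{uv:x^u\ne x^v\}. \tag{11}
$$

The added vertex costs of these six configurations are $0,N,N,N,N,2N$. So the CGM is unique, has pattern $0011$, and satisfies $f^*=\Phi_0$. Let $y^\circ$ be the best feasible point with pattern $0101$ at every vertex. Then $f(y^\circ)=f^*+N$.

*Part (b): a lower bound on $L$.* For each copy $g$, let $E_g(s,t)$ be the minimum of its costs plus its terms $\pi_i$, taken over all values of its inner variables. Since $\pi_i\le0$ on $R_i$, the difference $\delta_g=F-E_g$ is nonnegative.

Let $x$ be one of the six configurations. Minimizing $L$ over all the other variables gives

$$
f^*-\gamma\le\Phi_0-\sum_g\delta_g(x_g)+\sum_u(x_1^u+x_2^u).
$$

Add these six inequalities. The two terminals of a gadget have different subscripts, so each of its four patterns occurs in at least one of the six configurations. Hence

$$
\sum_g\max_{s,t}\delta_g(s,t)\le6\gamma+6N .
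$$

It follows that every $y\in Y$, with terminal values $x$, satisfies

$$
L(y)\ge\Phi(x)-6\gamma-6N . \tag{12}
$$

*Part (c): the barrier.* Choose $\epsilon>0$ with $\epsilon n\le N/3$ for the whole family. Let $U(y)$ be the set of vertices with $x_1^u=x_2^u=0$. It is empty at $y^\circ$. At a feasible point of cost at most $f^*+\epsilon n$, it has at least $2N/3$ elements.

Consider the first point $y$ of the path with $|U(y)|\ge N/3$. It has $|U(y)|\le2N/3$, so at least $hN/3$ edges leave $U(y)$. By (11) and (12),

$$
L(y)\ge f^*+KhN/3-6\gamma-6N\ge f(y^\circ)+N-6\gamma .
$$

This proves (4).

Now let $L=L_m(\cdot,\beta)$, with $n$ large enough that $\epsilon n\ge1$. If $\gamma>0$, a global minimum of $L$ is infeasible. If $\gamma=0$, then (4) shows that descent from $y^\circ$ stops before reaching $y^*$. In both cases there is a local minimum other than $y^*$. □

**Corollary 3.1** *Assume $\mathrm{P}\ne\mathrm{NP}$. For a finite language $\Gamma$, the following are equivalent:*

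1. *problem (1) over $\Gamma$ is solvable in polynomial time;*
2. *every problem over $\Gamma$ with a unique CGM has multipliers that make this CGM the only local minimum of $L_m$.*

*Proof* If $\Gamma$ expresses cuts, placing a gadget on each edge of a graph reduces maximum cut to (1). Both statements then fail, the second by Theorem 3.1(b).

Otherwise the second statement holds by Theorem 3.1(a). For the first, delete unsupported values and twisted cycles as in Sect. 3.5. Either a list becomes empty and the problem is infeasible, or the problem becomes ordered. In the latter case it is solved by the integral linear program in the proof of Proposition 3.2. □

The division into polynomial and NP-hard languages is Takhanov's [17]. The new assertion is its equivalence with the second statement.

### 3.7 Illustrative examples

**Example 3.1** This example lies on the positive side although ordinary duality fails. Let $D=\{0,1,2\}$, and let $\Gamma$ consist of the relation $y_u+y_v\equiv0\pmod3$. In a connected problem, one variable determines all the others. So a gadget that is finite on all four terminal patterns has its terminals in different components, and its value is separable. Thus $\Gamma$ does not express cuts.

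Place the constraint on each edge of a cycle of odd length $n$, and let $f(y)=-\#\{v:y_v\ne0\}$. The only feasible point is $0$. Any separable inequality $g\le0$ that is valid for the relation satisfies

$$
g(1,1)+g(2,2)=g(1,2)+g(2,1)\le0 .
$$

An ordinary Lagrangian built from such inequalities therefore averages at most $-n$ over the all-ones and all-twos points. The ordinary duality gap is $n$. In contrast, the sets $\{1\},\{2\},\{1\},\dots,\{2\}$ form a twisted cycle, and Theorem 3.1(a) gives a penalty with no gap and no spurious minimum.

**Example 3.2** Part (a) needs separate multipliers for the forbidden tuples. Minimize $10y_1-9y_2$ over $\{0,1,2\}^2$ subject to $y_1=y_2$. If every violation costs the same amount $c$, then closing the gap requires $c\ge18$, and $(1,1)$ is a spurious local minimum. The penalty $9.5\,(y_2-y_1)^+$ charges different tuples differently and leaves only the minimum $(0,0)$.

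**Example 3.3** Part (a) also needs a unique CGM. Take binary variables with $y_1\le y_2\le y_3\le y_4\le y_1$ and $f=0$. For any $\beta$, some point with two ones violates only the constraint with the smallest multiplier. All its neighbors are infeasible, so it is a local minimum. An arbitrarily small perturbation of the costs restores uniqueness.

## 4 Consequences for search

We now apply the constructions to simulated annealing and to the comparison between the $\ell_1^m$-penalty and the $\ell_1$-penalty.

### 4.1 Annealing at a fixed temperature

The inner solver in [3] is simulated annealing. At a fixed temperature $T$ it is the Metropolis algorithm. This algorithm proposes a change of one variable by a symmetric rule and accepts it with probability $\min(1,e^{-\Delta L/T})$.

**Theorem 4.1** *Suppose that $\Gamma$ expresses cuts. There is $\kappa>0$ such that the following holds for the problems constructed in Sect. 3.6. For every $\beta\ge0$ and $T>0$, there is a starting point from which the Metropolis algorithm on $L_m(\cdot,\beta)$ visits $y^*$ within $t$ steps with probability at most $(t+1)e^{-\kappa n}$.*

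*Proof* Write $L=L_m(\cdot,\beta)$, and put $T_0=\epsilon/(7+7\ln|D|)$.

Suppose that $T\le T_0$. Let the starting point $y^0$ be a global minimum of $L$ if $\gamma\ge\epsilon n/7$, and let it be $y^\circ$ otherwise. In either case, every path to $y^*$ contains a point with $L\ge L(y^0)+\epsilon n/7$. By reversibility, the probability of being at a point $y$ at any given step is at most $e^{-(L(y)-L(y^0))/T}$. So the probability of being at such a high point at that step is at most

$$
|D|^n e^{-\epsilon n/(7T)}\le e^{-n}.
$$

A union bound over the steps completes this case.

Suppose that $T>T_0$. Because of the $N$ unconstrained variables, the stationary probability of $y^*$ is at most $\rho=(1+e^{-1/T_0})^{-N}$. Let $p_t(y)$ be the probability of visiting $y^*$ within $t$ steps from $y$. Its stationary mean is at most $(t+1)\rho$. Put $t_0=\lfloor\rho^{-1/2}\rfloor$, and choose a start with $p_{t_0}(y)\le(t_0+1)\rho\le2\sqrt\rho$. Then $p_t(y)\le2(t+1)\sqrt\rho$ for all $t$: for $t\le t_0$ by monotonicity, and for $t>t_0$ because the right side exceeds one. Since $N=\Theta(n)$, this gives the bound for large $n$. □

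### 4.2 The effect of using a single multiplier

Fix for each $R\in\Gamma$ a violation measure $\nu_R$ that is zero on $R$ and positive elsewhere. The conventional $\ell_1$-penalty function is

$$
l_1(y,c)=f(y)+c\sum_i\nu_{R_i}(y_{S_i}),\qquad c\ge0 .
$$

**Theorem 4.2** *Suppose that $\Gamma$ contains a relation $R$ that is not a Cartesian product of subsets of $D$. Then there are $\epsilon>0$ and arbitrarily large problems over $\Gamma$, each with integer costs of size $O(n)$, a unique CGM $y^*$ and a feasible point $y^\circ$, with the following property. For every $c$ with $\min_Y l_1(\cdot,c)=f^*$, every path from $y^\circ$ to $y^*$ that changes at most $\epsilon n$ variables per step contains a point where $l_1\ge f(y^\circ)+\epsilon n$.*

*Proof* Since $R$ is not a product, some coordinate, say the first, has values $a,b$ whose sets of completions $R_a,R_b$ are nonempty and satisfy $R_a\not\subseteq R_b$. Choose $s\in R_a\setminus R_b$. Let $t\in R_b$ be nearest to $s$, at Hamming distance $d\ge1$.

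Form a gadget with terminals $x,x'\in\{a,b\}$, inner variables $w\in\prod_j\{s_j,t_j\}$, and constraints $(x,w)\in R$ and $(x',w)\in R$. Its cost is

$$
2\operatorname{dist}(w,s)-d\,[x=b]-d\,[x'=b].
$$

A terminal equal to $b$ forces $w=t$. Thus the value is zero, with a unique best completion, when $x=x'$. It is at least $1$ otherwise.

Put a copy on every edge of the cubic graph from Sect. 3.6, and charge $1$ for the value $b$ at one vertex. Call this the main part. Its optimum has all terminals equal to $a$ and costs $0$. Its cost is at least $-C_0N$ at every point, for a constant $C_0$.

Add a separate copy of $R$ whose first variable has list $\{a,b\}$ and whose other variables are fixed at $s$. Give the infeasible value $b$ the cost $-C$, where

$$
C=\lceil(C_0+h)N\nu_{\max}/\nu_{\min}\rceil
$$

and $\nu_{\min},\nu_{\max}$ are the smallest and largest positive values of $\nu_R$. Let $y^\circ$ be the feasible point with all main terminals equal to $b$. Then $f^*=0$ and $f(y^\circ)=1$.

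If the gap is zero, the separate copy never contributes a negative amount, and $c\ge C/\nu_{\max}$. A path from $y^\circ$ to $y^*$ with steps of at most $N/3$ variables contains a point at which between $N/3$ and $2N/3$ terminals equal $a$. If its main part is feasible, expansion gives $l_1\ge hN/3$. If not, then $l_1\ge c\,\nu_{\min}-C_0N\ge hN$. Since $n=\Theta(N)$, the theorem follows. □

## 5 Conclusions

We have classified the finite constraint languages for which extended duality can close the gap and remove every spurious local minimum at the same time. The classification applies to separable objectives, arbitrary lists and a unique optimum, with one multiplier per forbidden tuple. A single multiplier fails as soon as some relation couples its variables. Separate multipliers succeed for every language that does not express cuts, including languages on which ordinary duality has a gap. For all remaining languages there are problems on which every function of the form (3) has a linear gap or a linear barrier.

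Two questions remain open. Our deletion steps may produce exponentially large multipliers, and we do not know whether polynomially large ones, relative to the costs, always suffice. Also, the lower bounds concern fixed multipliers and unfavorable starting points. They do not determine what a search can achieve by changing its multipliers as it moves.
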